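\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Assumption}[Def]{Assumption}
\newtheorem{Cor}[Def]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Def]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\Delta}
\newcommand{\p}{\partial}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\tes}{\hat{\theta}_n}
\newcommand{\ts}{\theta^\star}
\newcommand{\pb}{P^{\mathbf{B}}}
\newcommand{\GB}{\mathbb{G}^{\mathbf{B}}_n}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Critical number of bootstrap blocks for misspecified SDE models]
{Critical number of bootstrap blocks for slowly mixing misspecified L\'evy driven stochastic differential equation models}
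\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the weighted block bootstrap for the Gaussian quasi-likelihood estimator of a misspecified L\'evy driven stochastic differential equation observed at high frequency up to time $T$. Under exponential ergodicity it is known to work with $T^\delta$ blocks, $1/2<\delta<1$, for both Wiener and pure-jump noise. We determine which $\delta$ remain usable when the solution is stationary and $\beta$-mixing with polynomial exponent $r$. We assume smoothness and moment conditions on the quasi-score, and asymptotic normality of the estimator at a rate not exceeding $\sqrt T$. If $r>1$, every $\delta\in(0,1)$ works. If $0<r\le1$, the critical exponent is $r/2$ for pure-jump noise and $r/(1+r)$ for nondegenerate diffusions. When the estimator has the usual rate $\sqrt T$, the critical exponent for diffusions becomes $1$, while that for pure-jump noise remains $r/2$. Sharpness is shown by explicit models with bounded smooth coefficients.
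\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a stationary solution of the one-dimensional equation
\begin{equation}\label{dg}
dX_t=A(X_t)dt+C(X_{t-})dZ_t,
\end{equation}
where
\begin{itemize}
\item $Z$ is a L\'evy process with $E[Z_1]=0$, $E[Z_1^2]=1$ and finite moments of all orders;
\item $X_0$ is independent of $Z$ and has an invariant law $\pi$;
\item $(\F_t)$ is the filtration generated by $X_0$ and $Z$.
\end{itemize}
The data are $(X_{t_j})_{j=0}^n$ with $t_j=jh_n$, $T_n:=nh_n\to\infty$ and $nh_n^2\to0$. They are used to fit a model
\begin{equation}\label{model}
dX_t=a(X_t,\alpha)dt+c(X_{t-},\gamma)dZ_t,
\end{equation}
which need not contain $(A,C)$, by the Gaussian quasi-maximum likelihood estimator (GQMLE).

Asymptotic normality of the GQMLE under misspecification was proved in \cite{UY11} for diffusions and in \cite{Ueh19} for pure-jump noise. In both cases the limiting variance involves the solution of a Poisson equation. To avoid estimating this solution, Uehara \cite{Ueh20} cut the sample into $k_n$ blocks and gave a random weight to the quasi-score of each block. He showed that under exponential ergodicity this bootstrap is consistent for both kinds of noise, with the common rule $k_n=O(T_n^\delta)$, $1/2<\delta<1$.

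We ask how far this result extends when exponential ergodicity is dropped. Slow mixing can destroy the asymptotic normality of the GQMLE itself. We therefore grant asymptotic normality, at the rate $\sqrt{T_n}$ or a slower one, and ask whether the bootstrap recovers the normal limit. Suppose that $X$ is $\beta$-mixing with polynomial exponent at least $r$, and that the regularity conditions of Section \ref{sec:ass} hold. Table \ref{tab} gives the supremum of those $\delta$ for which $T_n^\delta$ blocks work for every such model.

\begin{table}[h]
\caption{Critical exponent for the number of blocks (Corollary \ref{cor})}\label{tab}
\begin{tabular}{lccc}
\hline
Driving noise & $r>1$ & \multicolumn{2}{c}{$0<r\le1$}\\
 & & rate $\sqrt{T_n}$ & rate at most $\sqrt{T_n}$\\ \hline
Wiener, $C$ nowhere zero & $1$ & $1$ & $r/(1+r)$\\
pure-jump & $1$ & $r/2$ & $r/2$\\ \hline
\end{tabular}
\end{table}

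The table and the examples behind it have three consequences.
\begin{enumerate}
\item The range $1/2<\delta<1$ can be used for all models exactly when $r>1$. At $r=1$ every $\delta$ in this range fails, for a misspecified diffusion and for a misspecified pure-jump model, while every $\delta<1/2$ still works.
\item The two noises can no longer be treated alike. If the GQMLE is asymptotically normal at the rate $\sqrt{T_n}$, then for nondegenerate diffusions every sequence with $k_n\to\infty$ and $k_n=o(T_n)$ works, however slow the mixing. For pure-jump noise, each such sequence fails for some $\beta$-mixing model.
\item The failures go in opposite directions. In our pure-jump example the bootstrap intervals are too long by an unbounded factor. In our diffusion example they undercover, and the bootstrap variance is asymptotically the fraction $\min\{1,(1+r)(1-\delta)\}$ of the correct one.
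\end{enumerate}

Block methods go back to \cite{Car86} and \cite{Kun89}. Their consistency is known under mixing or near-epoch dependence conditions that also imply the central limit theorem \cite{Cal18}, and it is closely tied to consistency of the subsampling variance \cite{TPN19}. The closest result in spirit is due to Radulovi\'c \cite{Rad96}. For a strongly mixing sequence whose sums are asymptotically normal after division by their standard deviation, he proved a central limit theorem for the moving blocks bootstrap with bootstrapped norming. Here the norming is not tied to the standard deviation, and the question is whether the bootstrap has the right scale. Failures caused by long memory or by non-normal limits were studied in \cite{Lah93} and \cite{Lah95}. To our knowledge, the thresholds $r/2$ and $r/(1+r)$ are new, as regards both sufficiency and necessity.

The entries equal to $1$ in Table \ref{tab} are included for comparison and rest on known limit theorems. The one for slowly mixing diffusions uses the Kipnis--Varadhan theorem \cite{KV86} and its converse. For reversible chains this converse is due to Brown, Rosenthal and Zhou \cite{BRZ}, and we give a short proof of the continuous-time form that we need. Our examples also use two familiar devices: Markov chains whose sums cancel along excursions (cf.\ \cite{HR07}), and reversible processes with a logarithmic correction in the central limit theorem (cf.\ \cite{CCG12}, \cite{DPU15}).

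We use the following notation. The index $n$ is often dropped from $h_n$, $T_n$ and $k_n$. We write $\D_jY=Y_{t_j}-Y_{t_{j-1}}$, $v^{\otimes2}=vv^\top$ and $\pi(g)=\int g\,d\pi$. The transition kernel of $X$ is $P_t$, and $P_x$, $E_x$ refer to the solution started at $x$. Total variation distance is the supremum over events. The letter $K$ denotes a finite constant that does not depend on $n$ and may change from line to line.

Section \ref{sec:ass} describes the estimator, the bootstrap and the assumptions. Section \ref{sec:main} states the consistency theorem and the two counterexamples. The proofs are collected in Section \ref{sec:proofs}.

\section{Gaussian quasi-likelihood estimation and assumptions}\label{sec:ass}

The parameter $\theta=(\gamma,\alpha)$ ranges over a bounded convex domain $\Theta=\Theta_\gamma\times\Theta_\alpha$. One of the two components may be absent. Put
\begin{align*}
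\mathbb{H}_{1,n}(\gamma)&=-\frac12\sum_{j=1}^n\left\{\log c^2(X_{t_{j-1}},\gamma)+\frac{(\D_jX)^2}{hc^2(X_{t_{j-1}},\gamma)}\right\},\\
\mathbb{H}_{2,n}(\alpha,\gamma)&=-\sum_{j=1}^n\frac{(\D_jX-ha(X_{t_{j-1}},\alpha))^2}{2hc^2(X_{t_{j-1}},\gamma)}.
\end{align*}
The GQMLE $\tes=(\hat\gamma_n,\hat\alpha_n)$ is obtained by maximizing first $\mathbb{H}_{1,n}$ and then $\mathbb{H}_{2,n}(\cdot,\hat\gamma_n)$ over the closed parameter sets. When $\tes\in\Theta$, it solves $\sum_j\zeta_j(\tes)=0$, where
\begin{gather*}
\zeta_j(\theta)=\phi_2(X_{t_{j-1}},\theta)(\D_jX)^2+\phi_1(X_{t_{j-1}},\theta)\D_jX+h\phi_0(X_{t_{j-1}},\theta),\\
\phi_2=\begin{pmatrix}\p_\gamma c/c^3\\0\end{pmatrix},\qquad
\phi_1=\begin{pmatrix}0\\ \p_\alpha a/c^2\end{pmatrix},\qquad
\phi_0=-\begin{pmatrix}\p_\gamma c/c\\ a\,\p_\alpha a/c^2\end{pmatrix}.
\end{gather*}
We write $\phi=(\phi_0,\phi_1,\phi_2)$ and $f=\phi_2C^2+\phi_1A+\phi_0$.

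\begin{Assumption}\label{reg}
\begin{enumerate}
\item $A$ and $C$ are Lipschitz continuous. The functions $a$ and $c$ are continuous up to the boundary of $\Theta$ and of class $\mathcal{C}^4$ in the parameter, and $c$ has no zero.
\item There is a point $\ts\in\Theta$ such that $\pi(f(\cdot,\ts))=0$ and $\Gamma:=\pi(\p_\theta f(\cdot,\ts))$ is invertible.
\item There is a function $R\ge1$ with $\pi(R^q)<\infty$ for all $q>0$ such that $|A|+|C|\le R$ and
\begin{align*}
\sup_\theta|\p_\theta^i\phi(x,\theta)|&\le R(x), && i\le3,\\
|\p_\theta^i\phi(x,\ts)-\p_\theta^i\phi(x',\ts)|&\le(R(x)+R(x'))|x-x'|, && i\le1.
\end{align*}
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{mix}
$\beta(t):=\int\|P_t(x,\cdot)-\pi\|_{TV}\,\pi(dx)\to0$ as $t\to\infty$.
\end{Assumption}

The \emph{mixing exponent} of $X$ is $r(X)=\sup\{\rho\ge0:\beta(t)=O(t^{-\rho})\}$.

\begin{Assumption}\label{an}
There are numbers $s_n$ with $\sqrt{T_n}\le s_n=o(T_n)$ and a matrix $\Sigma\ne O$ such that
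\[
\frac{T_n}{s_n}\Gamma(\tes-\ts)\cil N(0,\Sigma).
\]
\end{Assumption}

Split the indices into the blocks $B_i=\{j:\lfloor(i-1)n/k\rfloor<j\le\lfloor in/k\rfloor\}$, $1\le i\le k$. Up to an error $h$, each block has duration $\ell=\ell_n:=T_n/k_n$. The bootstrap quasi-score is
\[
\GB=\sum_{i=1}^{k}(w_i-1)\hat U_i,\qquad \hat U_i=\sum_{j\in B_i}\zeta_j(\tes).
\]

\begin{Assumption}\label{wt}
$k_n\to\infty$ and $k_n=o(T_n)$. The weights $w_i$ are i.i.d.\ and independent of $X$, and their law is fixed and has mean $1$ and variance $1$.
\end{Assumption}

Let $\pb$ denote probability conditional on $X$.

\begin{Def}
The bootstrap is \emph{consistent} if the $\pb$-law of $\GB/s_n$ converges weakly to $N(0,\Sigma)$ in probability.
\end{Def}

Some comments are in order.
\begin{itemize}
\item Under the assumptions of \cite{Ueh20} with a stationary start, Assumption \ref{reg} holds with a polynomial $R$ and with $\ts$ the optimal parameter, and $r(X)=\infty$. In our examples $R$ is constant. We impose no condition on the Blumenthal--Getoor index or on Poisson equations.
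\item Assumption \ref{an} is the setting of the misspecified and pure-jump cases of \cite{Ueh20}, where $s_n=\sqrt{T_n}$. We do not consider the finer normalization $\sqrt n$ for the scale parameter of a correctly specified diffusion. The adjustment term of \cite{Ueh20}, which is designed for that case, is therefore not needed.
\item $\GB$ is the linear term of the bootstrap estimator, and it is the quantity that \cite[Remark 3.8]{Ueh20} recommends simulating. For a scalar parameter, the bootstrap interval of level $1-\epsilon$ is
\begin{equation}\label{ci}
\{\theta:|T\hat\Gamma_n(\tes-\theta)|\le q_n\},
\end{equation}
where $\hat\Gamma_n=T^{-1}\sum_j\p_\theta\zeta_j(\tes)$ and $q_n$ is the $(1-\epsilon)$-quantile of $|\GB|$ under $\pb$.
\end{itemize}

\section{Main results}\label{sec:main}

\subsection{Consistency under slow mixing}

We speak of the \emph{diffusion case} when $Z$ is a standard Wiener process and $C$ has no zero. In this case $X$ is reversible, like every stationary regular diffusion on the line. This is the only special property of diffusions used in the next theorem.

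\begin{Thm}\label{pos}
Suppose that Assumptions \ref{reg}--\ref{wt} hold, and let $r=r(X)$. The bootstrap is consistent in each of the following situations.
\begin{enumerate}
\item $r>1$.
\item $0<r\le1$, and $k_n=O(T_n^\delta)$ for some $\delta<r/2$.
\item The diffusion case with $0<r\le1$, and $k_n=O(T_n^\delta)$ for some $\delta<r/(1+r)$.
\item The diffusion case with $s_n=\sqrt{T_n}$.
\end{enumerate}
\end{Thm}

\subsection{Lower bound for pure-jump noise}\label{sec:jump}

Let $\Pi$ be a compound Poisson process of rate one whose jumps are $1$ or $2$ with equal probability. Put $Z_t=\sqrt{2/5}\,(\Pi_t-3t/2)$. Take integers $\lambda_j\ge j$ with $\sum_{j\ge1}3^{-j}\lambda_j<\infty$, and set
\[
x_j=3(\lambda_1+\dots+\lambda_j+j-1),\qquad G=\{x_1,x_2,\dots\}.
\]
Let $b$ be a bounded smooth function on $\R$ with bounded derivatives whose values on $\Z$ are
\[
b(x)=\begin{cases}
3,& x\ge0,\ x\in3\Z\setminus G,\\
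-3,& x>0,\ x\notin3\Z,\\
1,& x<0\text{ or }x\in G.
\end{cases}
\]
With $A=\frac32b$ and $C=\sqrt{5/2}\,b$, equation \eqref{dg} reads $dX_t=b(X_{t-})d\Pi_t$. Started at $0$, the solution climbs along $3\Z$ until it lands on a point of $G$. It then leaves $3\Z$ and comes down again. We will see that it is positive recurrent, and we take its stationary version. The fitted model has its drift wrong by a factor of two:
\begin{equation}\label{jm}
a(x,\alpha)=\alpha+2A(x),\quad\alpha\in(-1,1),\qquad c\equiv1.
\end{equation}

\begin{Thm}\label{jump}
For every such $(\lambda_j)$, this model satisfies Assumptions \ref{reg}--\ref{an} with $\alpha^\star=0$, $s_n=\sqrt{T_n}$ and $\Sigma=4\pi(C^2)$. Suppose that Assumption \ref{wt} holds, and consider the property
\begin{equation}\label{explode}
\sup_{x\in\R}\pb\left(x\le\GB/\sqrt{T_n}\le x+L\right)\cip0\quad\text{for every }L>0.
\end{equation}
\begin{enumerate}
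\item Let $0<r\le1$ and $\lambda_j=\lceil(j3^j)^{1/(1+r)}\rceil$. Then $r(X)\ge r$, and \eqref{explode} holds whenever $\liminf_nk_n/T_n^{r/2}>0$.
\item For every given sequence $(k_n)$ there is a choice of $(\lambda_j)$ for which \eqref{explode} holds along a subsequence.
\end{enumerate}
\end{Thm}

Under \eqref{explode}, the length of the interval \eqref{ci} multiplied by $\sqrt{T_n}$ tends to infinity, although $\sqrt{T_n}\hat\alpha_n$ is asymptotically normal.

\begin{Rem}
The Poisson equation of this model has the linear solution $g(x)=x$. The bias term of \cite[Remark 3.5]{Ueh20} is therefore, up to sign,
\[
T^{-1/2}\sum_i(w_i-1)(X_{i\ell}-X_{(i-1)\ell}).
\]
Without the weights it telescopes, which is why the GQMLE is not affected. In part (1), the largest value of $X$ at $k$ well separated times is roughly $k^{1/r}$, and this reaches $\sqrt T$ when $k=T^{r/2}$. The mechanism needs irreversibility: for a reversible diffusion, the orthogonality argument in Step 2 of Section \ref{sec:pfdiff} gives $E[(X_t-X_0)^2]\le t\pi(C^2)$.
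\end{Rem}

\subsection{Lower bound for diffusions}

Let $0<r\le1$, let $W$ be a standard Wiener process, and write $\la x\ra=(1+x^2)^{1/2}$. The diffusion
\begin{equation}\label{student}
dX_t=-\Big(r+\frac12\Big)\frac{X_t}{1+X_t^2}\,dt+dW_t
\end{equation}
has the invariant density $\varpi(x)=\varpi_0\la x\ra^{-2r-1}$, where $\varpi_0$ is the normalizing constant. We treat the drift as known and fit the scale coefficient
\begin{equation}\label{dm}
c(x,\gamma)=\frac{\gamma}{\sqrt{1+F(x)}},\quad\gamma\in(1/2,2),\qquad
F(x)=\frac{1-(1+r)x^2}{4\la x\ra^{3-r}}.
\end{equation}
Note that $|F|\le\frac12\la x\ra^{r-1}\le\frac12$.

\begin{Thm}\label{diff}
The model \eqref{student}--\eqref{dm} has $r(X)\ge r$. It satisfies Assumptions \ref{reg}--\ref{an} with $\gamma^\star=1$, $s_n=\sqrt{T_n\log T_n}$ and $\Sigma=\varpi_0/(4+4r)$. If Assumption \ref{wt} holds and $k_n\asymp T_n^\delta$ with $0<\delta<1$, then the $\pb$-law of $\GB/s_n$ converges weakly in probability to $N(0,\vartheta\Sigma)$, where
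\[
\vartheta=\min\{1,(1+r)(1-\delta)\}.
\]
\end{Thm}

Let $\Phi$ be the standard normal distribution function. The coverage probability of \eqref{ci} then tends to $2\Phi(\sqrt\vartheta\,\Phi^{-1}(1-\epsilon/2))-1$. This is below the nominal level exactly when $\delta>r/(1+r)$, and it tends to $0$ as $\delta\uparrow1$. The threshold is the point where the blocks become shorter than the longest excursion of $X$, which lasts about $T^{1/(1+r)}$.

\subsection{Critical exponents}

Fix the sampling design and the law of the weights. Consider the models that satisfy Assumptions \ref{reg}--\ref{an} with $r(X)\ge r$. Let $\mathcal{W}_r$ consist of those in the diffusion case, and $\mathcal{J}_r$ of those with pure-jump noise. Let $\mathcal{W}_r^\circ$ and $\mathcal{J}_r^\circ$ be the subclasses with $s_n=\sqrt{T_n}$. For a class $\mathcal{M}$, let $\delta^\ast(\mathcal{M})$ be the supremum of the $\delta\in(0,1)$ such that the bootstrap with $k_n=\lceil T_n^\delta\rceil$ is consistent for every model in $\mathcal{M}$. Theorems \ref{pos}, \ref{jump} and \ref{diff} give the following result.

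\begin{Cor}\label{cor}
For $r>1$, all four classes have $\delta^\ast=1$. For $0<r\le1$,
\[
\delta^\ast(\mathcal{J}_r)=\delta^\ast(\mathcal{J}^\circ_r)=\frac r2,\qquad
\delta^\ast(\mathcal{W}_r)=\frac r{1+r},\qquad
\delta^\ast(\mathcal{W}^\circ_r)=1.
\]
\end{Cor}

\begin{Rem}
The counterexamples also apply to the bootstrap estimator obtained by solving the weighted estimating equation. Put $T^{\mathbf{B}}=h\sum_iw_i|B_i|$, so that $T^{\mathbf{B}}/T\cip1$. With probability tending to one, the solution satisfies $\hat\alpha_n^{\mathbf{B}}-\hat\alpha_n=\GB/T^{\mathbf{B}}$ in \eqref{jm}, and $(\hat\gamma_n^{\mathbf{B}})^2-\hat\gamma_n^2=\hat\gamma_n^3\,\GB/T^{\mathbf{B}}$ in \eqref{dm}.
\end{Rem}

\begin{Rem}
The lower bounds concern this bootstrap with a deterministic number of blocks, and we make no claim about other procedures. Both examples have bounded coefficients but a heavy-tailed invariant law. The pure-jump example lives on a lattice, where $|C|\ge1$ but $C$ takes both signs. We do not know whether $r/2$ remains critical if $C$ is bounded below by a positive constant or if $\pi$ has all moments. The endpoint $\delta=r/2$ fails for $\mathcal{J}_r^\circ$, while the endpoint $\delta=r/(1+r)$ for $\mathcal{W}_r$ is not decided here.
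\end{Rem}

\section{Proofs}\label{sec:proofs}

Functions written without the argument $\theta$ are evaluated at $\ts$. The continuous-time quasi-score is
\[
S_t=\int_0^t\phi_2(X_{s-})d[X]_s+\int_0^t\phi_1(X_{s-})dX_s+\int_0^t\phi_0(X_s)ds=M_t+I_t,
\]
where
\[
M_t=\int_0^t(\phi_2C^2)(X_{s-})d([Z]_s-s)+\int_0^t(\phi_1C)(X_{s-})dZ_s,\qquad I_t=\int_0^tf(X_s)ds.
\]
The process $M$ is a martingale with stationary increments, and $E|M_t|^2\le Kt$. An increment of $S$ is a function of the path of $X$ on the corresponding interval. We put $U_i=S_{i\ell}-S_{(i-1)\ell}$.

We will use the following standard consequence of Assumption \ref{mix}. If $N+1$ random variables depend on time intervals separated by gaps of length at least $m$, then their joint law is within $N\beta(m)$ of the product of their laws in total variation.

\subsection{Auxiliary results for blocked sums}

\begin{Lem}\label{red}
Suppose that Assumptions \ref{reg} and \ref{mix} hold.
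\begin{enumerate}
\item $\sum_j\zeta_j(\ts)=S_T+o_p(\sqrt T)$.
\item Under Assumption \ref{an}, $S_T/s_n\cil N(0,\Sigma)$ and $\hat\Gamma_n\cip\Gamma$.
\item Under Assumptions \ref{an} and \ref{wt}, $\sum_i|\hat U_i-U_i|^2=o_p(s_n^2)$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $e_j=\zeta_j(\ts)-\D_jS$ and $D_s=X_s-X_0$. By It\^o's formula,
\begin{align*}
e_1={}&2\phi_2(X_0)\int_0^hD_{s-}dX_s+\int_0^h\{\phi_2(X_0)-\phi_2(X_{s-})\}d[X]_s\\
&+\int_0^h\{\phi_1(X_0)-\phi_1(X_{s-})\}dX_s+\int_0^h\{\phi_0(X_0)-\phi_0(X_s)\}ds.
\end{align*}
This is a sum of integrals with respect to $ds$, $dZ_s$ and $d([Z]_s-s)$. For each $s$, the integrands are a.s.\ bounded by $KQ_s|D_s|$, where $Q_s=(R(X_0)+R(X_s))^3$.

For $s\le1$, Gronwall's lemma gives $E[D_s^2\mid\F_0]\le KsR(X_0)^2$. Kunita's inequality \cite[Section 4.4]{App09} and stationarity give $E|D_s|^q\le K_qs$ for $q\ge2$. By the Cauchy--Schwarz inequality,
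\[
E[Q_s^2D_s^2]\le K\sqrt s,\qquad \big\|E[Q_s|D_s|\mid\F_0]\big\|_2\le K\sqrt s.
\]
Hence $E|e_1|^2\le Kh^{3/2}$ and $\|E[e_1\mid\F_0]\|_2\le Kh^{3/2}$. Separating martingale differences from conditional means, we obtain for every set $B$ of consecutive indices
\begin{equation}\label{disc}
E\Big|\sum_{j\in B}e_j\Big|^2\le K(|B|h^{3/2}+|B|^2h^3).
\end{equation}
Since $nh^{3/2}+n^2h^3=T(\sqrt h+nh^2)=o(T)$, part (1) follows. The same argument applied to $\p_\theta\phi$, together with the ergodic theorem, gives $T^{-1}\sum_j\p_\theta\zeta_j(\ts)\cip\Gamma$.

Next let $|B|h\ge1$ and $i\le3$. By It\^o's formula again, $\sum_{j\in B}\p_\theta^i\zeta_j(\theta)$ is a sum of integrals of the three types above, over an interval of length $|B|h$. The integrands have moments of all orders, bounded uniformly in time and in $\theta$. By Kunita's inequality the sum has $L^q$-norm at most $K_q|B|h$ for every $q\ge2$. Sobolev's inequality on $\Theta$, with $q>\dim\Theta$, then yields
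\begin{equation}\label{sob}
\Big\|\sup_\theta\Big|\sum_{j\in B}\p_\theta^i\zeta_j(\theta)\Big|\Big\|_2\le K|B|h,\qquad i=1,2.
\end{equation}
Under Assumption \ref{an}, $\tes\in\Theta$ with probability tending to one. Taylor's formula and \eqref{sob} give $\hat\Gamma_n\cip\Gamma$ and $\sum_j\zeta_j(\ts)=-T(\Gamma+o_p(1))(\tes-\ts)$. This proves (2).

For (3), it follows from \eqref{sob} that
\[
\sum_i\Big|\hat U_i-\sum_{j\in B_i}\zeta_j(\ts)\Big|^2=|\tes-\ts|^2O_p(k\ell^2)=O_p(s_n^2/k).
\]
By \eqref{disc}, $\sum_iE|\sum_{j\in B_i}e_j|^2=o(T)$. Finally, the endpoints of the $i$-th block are within $h$ of $(i-1)\ell$ and $i\ell$, so that $\sum_iE|\sum_{j\in B_i}\D_jS-U_i|^2\le Kkh=o(T)$.
\end{proof}

For a matrix $V$, consider the condition
\begin{equation}\label{L}
s_n^{-2}\sum_iU_i^{\otimes2}\cip V,\qquad s_n^{-1}\max_i|U_i|\cip0.
\end{equation}
Suppose that Assumptions \ref{reg}--\ref{wt} and \eqref{L} hold. By Lemma \ref{red}(3), the same convergences hold for $\hat U_i$. Lindeberg's theorem, applied conditionally on $X$, then shows that the $\pb$-law of $\GB/s_n$ tends to $N(0,V)$ in probability. Thus \eqref{L} with $V=\Sigma$ implies consistency. We give two ways of checking it.

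\begin{Lem}\label{ui}
Suppose that Assumptions \ref{reg}--\ref{wt} hold. Suppose also that $S_t/\sqrt t\cil N(0,\Sigma_0)$ and $E[S_t^{\otimes2}]/t\to\Sigma_0$ as $t\to\infty$. Then \eqref{L} holds with $V=\Sigma$.
\end{Lem}

\begin{proof}
The variables $Y_i=U_i/\sqrt\ell$ are identically distributed, and $|Y_1|^2$ is uniformly integrable in $n$. Hence $kP(|Y_1|^2>\epsilon k)\to0$ for every $\epsilon>0$, which gives $\max_i|U_i|=o_p(\sqrt T)$.

Each entry of $k^{-1}\sum_iY_i^{\otimes2}1_{\{|Y_i|\le L\}}$ has variance at most $KL^4(k^{-1}+\beta(\ell))$, and this tends to $0$. Letting $L\to\infty$ and using uniform integrability, we get $T^{-1}\sum_iU_i^{\otimes2}\cip\Sigma_0$. Along any subsequence on which $T/s_n^2$ converges, say to $c_0$, Lemma \ref{red}(2) gives $\Sigma=c_0\Sigma_0$. The claim follows.
\end{proof}

The second criterion combines Bernstein's blocking with Raikov's theorem. We use the latter in the following form, which follows from the normal convergence criterion \cite[Chapter 5]{GK54} by polarization. If $Y_{n,1},\dots,Y_{n,k}$ are i.i.d.\ vectors, $k\to\infty$ and $\sum_iY_{n,i}\cil N(0,\Sigma)$, then $\max_i|Y_{n,i}|\cip0$ and $\sum_iY_{n,i}^{\otimes2}\cip\Sigma$.

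\begin{Lem}\label{gap}
Suppose that Assumptions \ref{reg}--\ref{wt} hold. Suppose also that there are numbers $m=m_n\in(0,\ell/2]$ and vectors $\mu_n$ such that
\begin{equation}\label{gapcond}
k\beta(m)\to0,\qquad kE\big[\,|S_m/s_n-\mu_n|^2\wedge1\big]\to0.
\end{equation}
Then \eqref{L} holds with $V=\Sigma$.
\end{Lem}

\begin{proof}
Write $U_i/s_n=Y_i+H_i$, where $H_i=(S_{i\ell}-S_{i\ell-m})/s_n$. Each of the two families $(Y_i)$ and $(H_i)$ is within $k\beta(m)$ of an i.i.d.\ family in total variation. A limit statement that involves only one of them may therefore be proved, or used, as if that family were i.i.d.

Put $\tilde H_i=(H_i-\mu_n)1_{\{|H_i-\mu_n|\le1\}}$ and $\mu_n'=\mu_n+E[\tilde H_1]$. By \eqref{gapcond}, $H_i-\mu_n'=\tilde H_i-E[\tilde H_i]$ for all $i$ with probability tending to one, and $kE|\tilde H_1|^2\to0$. Hence
\[
\sum_i(H_i-\mu_n')\cip0,\qquad\sum_i|H_i-\mu_n'|^2\cip0.
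\]
The first relation and Lemma \ref{red}(2) give $\sum_i(Y_i+\mu_n')\cil N(0,\Sigma)$. By Raikov's theorem, $\max_i|Y_i+\mu'_n|\cip0$ and $\sum_i(Y_i+\mu'_n)^{\otimes2}\cip\Sigma$. The second relation now gives \eqref{L}.
\end{proof}

\subsection{Auxiliary results for reversible processes}

In this subsection $X$ is reversible and satisfies Assumption \ref{mix}. The function $f\in L^2(\pi)$ is real-valued with $\pi(f)=0$, and $I_t=\int_0^tf(X_s)ds$.

The next lemma is the source of the exponent $r/(1+r)$. It shows that a piece of relative length $1/N$ carries at most a share $K/N$ of the truncated variance. This fails for the pure-jump example.

\begin{Lem}\label{square}
Suppose that $I_{T_n}/s_n$ is tight. Let $N=N_n$ be even integers such that $m=T_n/N$ satisfies $N\beta(m)\to0$. Then there are real numbers $\mu_n$ such that, for large $n$,
\[
E\big[(I_m/s_n-\mu_n)^2\wedge1\big]\le K/N.
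\]
\end{Lem}

\begin{proof}
Let $\nu_{x,x'}$ be the conditional law of $I_m/s_n$ given $(X_0,X_m)=(x,x')$. By reversibility we can choose a version with $\nu_{x,x'}=\nu_{x',x}$ for all $x,x'$. For $u\in\R$, let $\mathcal{K}_u$ be the integral operator on $L^2(\pi)$ with kernel $\hat\nu_u(x,x')=\int e^{iuz}\nu_{x,x'}(dz)$. By the Markov property,
\[
E[e^{iuI_T/s_n}]=E\prod_{a=1}^N\hat\nu_u(X_{(a-1)m},X_{am}).
\]
Replacing $X_0,X_m,\dots,X_{Nm}$ by independent variables changes the right-hand side by at most $2N\beta(m)$, and turns it into $\pi(\mathcal{K}_u^N1)$. By tightness there is $u_0>0$ such that $|\pi(\mathcal{K}_u^N1)|\ge1/2$ for all $|u|\le u_0$ and all large $n$. Hence $\|\mathcal{K}_u^2\|^{N/2}\ge1/2$. The Hilbert--Schmidt norm dominates the operator norm, so
\begin{equation}\label{hs}
\|\mathcal{K}_u^2\|_{HS}^2\ge2^{-4/N}\ge1-3/N.
\end{equation}

Let $\xi_1,\dots,\xi_4$ be independent with law $\pi$, and put $\xi_5=\xi_1$. Given these, let $Y_1,\dots,Y_4$ be independent with $Y_a\sim\nu_{\xi_a,\xi_{a+1}}$. Since $\nu$ is symmetric,
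\[
\|\mathcal{K}_u^2\|_{HS}^2=E\Big[\hat\nu_u(\xi_1,\xi_2)\hat\nu_u(\xi_2,\xi_3)\overline{\hat\nu_u(\xi_3,\xi_4)\hat\nu_u(\xi_4,\xi_1)}\Big]=E[\cos(u\Lambda)],
\]
where $\Lambda=Y_1+Y_2-Y_3-Y_4$. The law of $(Y_1,\dots,Y_4)$ is invariant under cyclic shifts. So $\Lambda'=Y_2+Y_3-Y_4-Y_1$ has the same law as $\Lambda$, and $\Lambda-\Lambda'=2(Y_1-Y_3)$. From \eqref{hs} and the inequality $1-\cos(x-x')\le2(1-\cos x)+2(1-\cos x')$, we get
\[
E[1-\cos(2u(Y_1-Y_3))]\le12/N,\qquad|u|\le u_0.
\]
Averaging over $u\in[0,u_0]$ gives $E[(Y_1-Y_3)^2\wedge1]\le K/N$.

The variables $Y_1$ and $Y_3$ are independent. By Fubini's theorem, some value $\mu_n$ of $Y_3$ satisfies $E[(Y_1-\mu_n)^2\wedge1]\le K/N$. Finally, the laws of $Y_1$ and $I_m/s_n$ are within $\beta(m)=o(1/N)$ of each other.
\end{proof}

The following lemma is the counterpart, in continuous time and along a sequence of horizons, of a theorem of \cite{BRZ}.

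\begin{Lem}\label{conv}
If $I_{T_n}/\sqrt{T_n}$ is tight, then $\sup_{t>0}E[I_t^2]/t<\infty$.
\end{Lem}

\begin{proof}
Choose $u_0>0$ such that $|E[e^{iuI_T}]|\ge1/2$ for $u=u_0/\sqrt T$ and all $n$. The operators $\mathcal{Q}_s\varphi(x)=E_x[e^{iuI_s}\varphi(X_s)]$ form a contraction semigroup on $L^1(\pi)$ and on $L^2(\pi)$. Put $\varphi_s=\mathcal{Q}_s1$, and fix $t>0$. Then
\[
E|e^{iuI_t}\varphi_s(X_t)-\varphi_{s+t}(X_0)|^2=\|\varphi_s\|_2^2-\|\varphi_{s+t}\|_2^2.
\]
The right-hand sides sum to at most $1$ over the multiples $s$ of $t$. For large $n$ there is therefore $\sigma\in[T/2,T]$ at which the right-hand side is at most $3t/T$. Write $\varphi=\varphi_\sigma$.

For fixed $v>0$ and large $n$, we have $\|\varphi_{\sigma+t}-\varphi\|_2\le\|\mathcal{Q}_v(\varphi_t-1)\|_2$. As $u\to0$, the function $\mathcal{Q}_v(\varphi_t-1)/u$ tends in $L^2(\pi)$ to $iP_vg$, where $g(x)=E_x[I_t]$. Since $\pi(g)=0$, $\|P_vg\|_2\to0$ as $v\to\infty$. Thus $\|\varphi_{\sigma+t}-\varphi\|_2=o(u)$, and for large $n$
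\[
\|e^{iuI_t}\varphi(X_t)-\varphi(X_0)\|_2\le2\sqrt{t/T}.
\]
By reversibility the same bound holds with $X_0$ and $X_t$ interchanged. The two bounds together give
\begin{equation}\label{two}
\|(e^{2iuI_t}-1)\varphi(X_t)\|_2\le4u\sqrt t/u_0.
\end{equation}

Next, $\varphi=\mathcal{Q}_v\varphi_{\sigma-v}$ implies $\|\varphi-\pi(\varphi_{\sigma-v})\|_1\le uv\|f\|_1+2\beta(v)$. So $\varphi$ is asymptotically constant in $L^1(\pi)$. Since $\|\varphi\|_1\ge\|\varphi_T\|_1\ge1/2$, it follows that $\pi(|\varphi|<1/4)\to0$. Dividing \eqref{two} by $u$ and applying Fatou's lemma, we obtain $E[I_t^2]\le64t/u_0^2$.
\end{proof}

\subsection{Proof of Theorem \ref{pos}}

\noindent\textbf{Proof of (1)}: The sequence $(S_i-S_{i-1})_{i\ge1}$ is stationary and centered, and it has all moments. Its strong mixing coefficients are $O(i^{-\rho})$ for some $\rho>1$. Ibragimov's theorem \cite[Theorem 18.5.3]{IL71} gives the central limit theorem and the convergence of variances. It applies to a stationary centered sequence that has a moment of order $2+\epsilon$ and whose mixing coefficients raised to the power $\epsilon/(2+\epsilon)$ are summable, which is the case here for large $\epsilon$. Since $E|S_t-S_{\lfloor t\rfloor}|^2\le K$, the hypotheses of Lemma \ref{ui} hold.

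\medskip
\noindent\textbf{Proof of (2)}: Choose $\rho$ with $2\delta<\rho<r$. Then $\beta(t)=O(t^{-\rho'})$ for some $\rho'>\rho$. Davydov's covariance inequality gives, for each component of $f$ and every $q>2$,
\[
|E[f(X_0)f(X_t)]|\le K_q\beta(t)^{1-2/q}.
\]
For large $q$ this is $O(t^{-\rho})$. As $\rho<1$, it follows that $E|S_t|^2\le Kt^{2-\rho}$ for $t\ge1$. Take $m=k^{1/\rho}$. Then $k\beta(m)\to0$, and
\[
\frac m\ell=\frac{k^{1+1/\rho}}{T}\le\frac{k^{2/\rho}}T\to0,\qquad
\frac{kE|S_m|^2}{s_n^2}\le K\frac{k^{2/\rho}}T\to0.
\]
Lemma \ref{gap} applies with $\mu_n=0$.

\medskip
\noindent\textbf{Proof of (3)}: Choose $\rho\in(0,r)$ with $\delta<\rho/(1+\rho)$. Put $N=2\lceil T^{\rho/(1+\rho)}\rceil$ and $m=T/N$. Then $N\beta(m)\to0$ and $m/\ell=k/N\to0$, so that $k\beta(m)\to0$.

By Lemma \ref{red}(2) and the bound $M_T=O_p(\sqrt T)$, the sequence $I_T/s_n$ is tight. Apply Lemma \ref{square} to each component, and note that $E|M_m|^2/s_n^2\le K/N$. This gives vectors $\mu_n$ with
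\[
kE\big[|S_m/s_n-\mu_n|^2\wedge1\big]\le Kk/N\to0.
\]
Lemma \ref{gap} applies.

\medskip
\noindent\textbf{Proof of (4)}: As in (3), $I_T/\sqrt T$ is tight. By Lemma \ref{conv}, $E|I_t|^2\le Kt$. For a stationary ergodic reversible process, the Kipnis--Varadhan theorem \cite{KV86} then provides a square integrable martingale additive functional $\tilde M$ with $E|I_t-\tilde M_t|^2=o(t)$.

In the diffusion case $M$ is also a martingale additive functional of $X$. So $M+\tilde M$ is a square integrable martingale with stationary ergodic increments. The central limit theorem for such martingales gives the hypotheses of Lemma \ref{ui}.\qed

\subsection{Proof of Theorem \ref{jump}}

\noindent\textbf{Step 1: recurrence and mixing.}
On $\Z$, the process $X$ is a Markov chain that jumps at rate one. Start it at $0$, and measure the ascent in units of $3$, so that the steps are $1$ or $2$. Such a walk misses a point $\lambda$ units ahead with probability $\frac13(1-(-1/2)^\lambda)$, and it then lands one unit beyond that point. Let $x_J$ be the point of $G$ at which the ascent ends. Then
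\[
P_0(J>j)=3^{-j}\prod_{i\le j}\big(1-(-1/2)^{\lambda_i}\big).
\]
Since $\lambda_i\ge i$, this gives
\begin{equation}\label{J}
\tfrac14\,3^{-j}\le P_0(J>j)\le3\cdot3^{-j}.
\end{equation}

From $x_J$ the chain moves to $x_J+1$ or $x_J+2$. It then descends by steps $3$ or $6$ until it is negative. From then on it stays in $\{-5,\dots,-1,1\}$ until it hits $0$, which takes a number $\tau'$ of steps with geometric tails. The total number $\tau$ of steps in a return to $0$ thus satisfies $\tau\le2x_J/3+2+\tau'$. By \eqref{J}, for $\rho\ge0$,
\begin{equation}\label{mom}
\sum_j3^{-j}x_j^{1+\rho}<\infty\quad\Longrightarrow\quad E_0[\tau^{1+\rho}]<\infty.
\end{equation}
For $\rho=0$ the series converges, because $x_j\le6\sum_{i\le j}\lambda_i$ and $\sum_i3^{-i}\lambda_i<\infty$. So the class of $0$ is positive recurrent. Let $\pi$ be its invariant law. Then $\beta(t)\to0$ and $p_\ast:=\inf_{t\ge0}P_0(X_t=0)>0$.

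For the sequence in part (1) we have $x_j\le K\lambda_j$, and the series in \eqref{mom} converges for every $\rho<r$. The jump chain, with kernel $\mathsf{P}$, is aperiodic, because it can go from $-2$ to $0$ in one step or in two. For an irreducible aperiodic chain, $E_0[\tau^{1+\rho}]<\infty$ implies
\[
\|\mathsf{P}^N(0,\cdot)-\pi\|_{TV}=o(N^{-\rho});
\]
see \cite[Theorem 2.1]{TT94}. It also implies $E_\pi[\tau^\rho]<\infty$ for the first positive hitting time of $0$, since $P_\pi(\tau=N)=\pi(\{0\})P_0(\tau\ge N)$. Splitting according to whether $\tau\le N/2$, we get
\[
\int\|\mathsf{P}^N(x,\cdot)-\pi\|_{TV}\,\pi(dx)=O(N^{-\rho}).
\]
Averaging over a Poisson number $N$ of steps gives $\beta(t)=O(t^{-\rho})$. Hence $r(X)\ge r$.

\medskip
\noindent\textbf{Step 2: the GQMLE.}
For the model \eqref{jm}, $\zeta_j(\alpha)=\D_jX-2hA(X_{t_{j-1}})-h\alpha$ and $f(x,\alpha)=-A(x)-\alpha$. The ratio $(X_t-X_0)/t$ tends to $\pi(A)$ by the ergodic theorem, and it tends to $0$ in probability by stationarity. So $\pi(A)=0$, and Assumption \ref{reg} holds with $\alpha^\star=0$, $\Gamma=-1$ and a constant $R$. Here $M_t=\int_0^tC(X_{s-})dZ_s$, and
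\begin{equation}\label{cob}
S_t=2M_t-(X_t-X_0).
\end{equation}
Since $X_T-X_0=O_p(1)$, the martingale central limit theorem gives $S_T/\sqrt T\cil N(0,4\pi(C^2))$. The estimator $\hat\alpha_n$ is the projection of $T^{-1}\sum_j\zeta_j(0)$ onto $[-1,1]$. Assumption \ref{an} thus follows from Lemma \ref{red}(1).

\medskip
\noindent\textbf{Step 3: a criterion for \eqref{explode}.}
Put $y_n=\ell_n\wedge\sqrt{T_n}$ and $\kappa_n=k_n\wedge\ell_n$. Both tend to infinity, and $k_ny_n^2/T_n=\kappa_n$. We claim that \eqref{explode} holds along any subsequence on which there are indices $j_n$ with
\begin{equation}\label{crit}
\lambda_{j_n}\ge4y_n,\qquad\kappa_ny_n3^{-j_n}\to\infty.
\end{equation}

We first bound $p_n:=P_0(X_\ell\ge y_n)$ from below. Consider an excursion that leaves $0$ at time $0$. Let $q(t)$ be the probability that at time $t$ it has made only ascending steps and is at height at least $y_n$. By \eqref{J}, the event $\{J\ge j_n\}$ has probability at least $3^{-j_n}/2$. On this event the ascent lasts at least $\lambda_{j_n}/2\ge2y_n$ steps.

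The number of steps up to time $t$ is one plus a Poisson variable with mean $t$, independent of $J$. For $t\in[y_n/2,y_n]$ and large $n$, it lies in $[y_n/3,2y_n]$ with probability at least $1/2$. Each ascending step gains at least $3$, so $q(t)\ge3^{-j_n}/4$ for these $t$. Decomposing according to the last departure from $0$ before time $\ell$, we obtain
\[
p_n\ge\int_{y_n/2}^{y_n}P_0(X_{\ell-t}=0)\,q(t)\,dt\ge\frac{p_\ast}8\,y_n3^{-j_n}.
\]
By \eqref{crit}, $\kappa_np_n\to\infty$, and so also $kp_n\to\infty$.

Let $N_n^0$ be the number of $i\le k$ with $X_{(i-1)\ell}=0$, and let $N_n^1$ be the number of these $i$ for which $X_{i\ell}\ge y_n$. The variance of $N_n^0/k$ is at most $k^{-1}+\beta(\ell)$, so $N_n^0/k\cip\pi(\{0\})$. The difference $N_n^1-p_nN_n^0$ is a sum of martingale differences, with second moment at most $kp_n$. Therefore $N_n^1/(kp_n)\cip\pi(\{0\})$. As $y_n^2\le T$,
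\[
\sum_i\frac{(X_{i\ell}-X_{(i-1)\ell})^2}T\wedge1\ \ge\ \frac{N_n^1y_n^2}{T}=\big(\pi(\{0\})+o_p(1)\big)\kappa_np_n\cip\infty.
\]
By \eqref{cob} and Lemma \ref{red}(3), $\sum_i(\hat U_i+X_{i\ell}-X_{(i-1)\ell})^2=O_p(T)$. Hence
\begin{equation}\label{trunc}
\sum_i(\hat U_i^2/T)\wedge1\cip\infty.
\end{equation}

Write $Q(\xi,\eta)=\sup_xP(x\le\xi\le x+\eta)$. The Kolmogorov--Rogozin inequality \cite[Chapter 2]{Pet95} states that, for independent $\xi_i$ and $0<\eta_i\le1$,
\[
Q\Big(\sum_i\xi_i,1\Big)\le K\Big\{\sum_i\eta_i^2\big(1-Q(\xi_i,\eta_i)\big)\Big\}^{-1/2}.
\]
Since $w_1$ is not constant, there is $\eta\in(0,1]$ with $Q(w_1,\eta)<1$. Apply the inequality under $\pb$ to the nonzero terms $\xi_i=(w_i-1)\hat U_i/\sqrt T$, with $\eta_i=\eta\{(|\hat U_i|/\sqrt T)\wedge1\}$. Then $Q(\xi_i,\eta_i)\le Q(w_1,\eta)$, and \eqref{trunc} gives \eqref{explode} for $L=1$. A general $L$ follows by covering with unit intervals.

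\medskip
\noindent\textbf{Step 4: choice of the indices.}
For part (1), let $j_n$ be the least $j$ with $\lambda_j\ge4y_n$. Then $j_n\to\infty$ and $\lambda_{j_n}\le Ky_n$. Since $3^{-j}\ge j\lambda_j^{-1-r}$, we have
\[
\kappa_ny_n3^{-j_n}\ge K^{-1}j_n\kappa_ny_n^{-r}.
\]
The factor $\kappa_ny_n^{-r}$ equals $\ell^{1-r}$ if $\ell\le\sqrt T$, and $k/T^{r/2}$ otherwise. In both cases it is bounded away from zero, so \eqref{crit} holds.

For part (2), put $j_n=\lceil\log_3(y_n\sqrt{\kappa_n})\rceil$. Choose a subsequence along which $j_n$ is strictly increasing and $\sum\kappa_n^{-1/2}<\infty$. Set $\lambda_{j_n}=j_n+\lceil4y_n\rceil$ along this subsequence, and $\lambda_j=j$ for all other $j$. Then
\[
\frac{1}{3\sqrt{\kappa_n}}\le y_n3^{-j_n}\le\frac1{\sqrt{\kappa_n}}.
\]
The upper bound gives $\sum_j3^{-j}\lambda_j<\infty$, and the lower bound gives \eqref{crit}.\qed

\subsection{Proof of Theorem \ref{diff}}\label{sec:pfdiff}

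For $\Psi\in\mathcal{C}^1(\R)$, put $\mathcal{D}\Psi=\Psi'/2+A\Psi=(\varpi\Psi)'/(2\varpi)$. The generator of $X$ maps a primitive of $\Psi$ to $\mathcal{D}\Psi$. Direct calculation shows that
\[
F=\mathcal{D}\psi,\qquad\psi(x)=\tfrac12x\la x\ra^{r-1}.
\]
Since $\varpi\psi$ vanishes at infinity, $\pi(F)=0$. For the model \eqref{dm},
\[
\zeta_j(\gamma)=\gamma^{-3}\{(1+F(X_{t_{j-1}}))(\D_jX)^2-h\gamma^2\}.
\]
So Assumption \ref{reg} holds with $\gamma^\star=1$, $\Gamma=-2$ and a constant $R$, and $S_t=\int_0^tF(X_s)ds$.

\medskip
\noindent\textbf{Step 1: mixing.}
The hitting time $\tau_0$ of $0$ satisfies
\[
E_x[\tau_0]=2\int_0^{|x|}\frac{\pi([z,\infty))}{\varpi(z)}\,dz\le K\la x\ra^2.
\]
For $\rho<r\le1$, Jensen's inequality gives $E_\pi[\tau_0^\rho]\le K\pi(\la\cdot\ra^{2\rho})<\infty$.

Run two independent stationary solutions $X$ and $X'$ until $|X|=|X'|$. After that, keep $X'=X$ or $X'=-X$ until they reach $0$, and keep $X'=X$ from then on. Since $A$ is odd, $X'$ is still a solution. The two paths agree once the one with the larger initial modulus has hit $0$. Hence $\beta(t)\le2P_\pi(\tau_0>t)=O(t^{-\rho})$, and $r(X)\ge r$.

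\medskip
\noindent\textbf{Step 2: truncated martingales.}
We truncate the solution of the Poisson equation, in the spirit of \cite{CCG12}. Let $\chi$ be a smooth even function with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. For $L\ge2$ define
\[
\psi_L=\psi\,\chi(\cdot/L),\qquad g_L(x)=\int_0^x\psi_L(z)dz,\qquad F_L=\mathcal{D}\psi_L,\qquad M^L_t=\int_0^t\psi_L(X_s)dW_s.
\]
It\^o's formula gives
\begin{equation}\label{ito}
\int_0^tF_L(X_s)ds=g_L(X_t)-g_L(X_0)-M_t^L.
\end{equation}
We have $\psi^2\varpi\sim\varpi_0/(4|x|)$ at infinity, and $|F-F_L|\le K|x|^{r-1}1_{\{|x|\ge L\}}$. Integration yields
\begin{equation}\label{est}
\begin{gathered}
\sigma_L^2:=\pi(\psi_L^2)\sim\frac{\varpi_0}2\log L,\qquad\pi(\psi_L^4)\le KL^{2r},\\
\pi(g_L^2)\le KL^2,\qquad\pi((F-F_L)^2)\le KL^{-2}.
\end{gathered}
\end{equation}
We claim that if $L=L_n$ satisfies $\log L\asymp\log T$ and $L^{2+2r}\le T\log T$, then
\begin{equation}\label{qv}
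[M^L]_T/(T\sigma_L^2)\cip1.
\end{equation}

To see this, fix a continuous even function $\omega\ge0$ supported in $[-1,1]$ with $\pi(\omega)=1$. Put
\[
H=\psi_L^2-\sigma_L^2\omega,\qquad\Psi(x)=\frac2{\varpi(x)}\int_{-\infty}^xH(z)\varpi(z)dz.
\]
Then $\mathcal{D}\Psi=H$. Since $\pi(H)=0$, the function $\Psi$ vanishes outside $[-2L,2L]$. It is bounded by $K\log L$ on $[-1,1]$, and by $K\log(2L/|x|)/\varpi(x)$ for $1\le|x|\le2L$. Hence
\[
\pi(\Psi^2)\le K\log^2L+K\int_1^{2L}x^{2r+1}\log^2(2L/x)\,dx\le KL^{2+2r}.
\]
If $\bar\Psi$ is a primitive of $\Psi$, then
\[
\int_0^T\Psi(X_s)dW_s=\{\bar\Psi(X_T)-\bar\Psi(X_0)\}-\int_0^TH(X_s)ds.
\]
Under time reversal, the first term on the right changes sign and the second does not. The two are therefore orthogonal, which is the forward--backward argument of \cite{LZ88}. It follows that
\[
E\Big[\Big(\int_0^TH(X_s)ds\Big)^2\Big]\le T\pi(\Psi^2)\le KT^2\log T=o(T^2\sigma_L^4).
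\]
Together with $T^{-1}\int_0^T\omega(X_s)ds\cip1$, this proves \eqref{qv}.

\medskip
\noindent\textbf{Step 3: the GQMLE.}
Take $L^{2+2r}=T\log T$. The generator maps $\la x\ra^{2+2r}$ to $(1+r)\la x\ra^{2r-2}$, which is at most $2$. By optional stopping, for every $x$,
\[
P_x\Big(\sup_{t\le T}|X_t|\ge L\Big)\le\frac{\la x\ra^{2+2r}+2T}{L^{2+2r}}\to0.
\]
So with probability tending to one, the path stays in the region where $F_L=F$. By \eqref{ito} and stationarity, $S_T=-M_T^L+O_p(1)$.

By \eqref{est} and \eqref{qv}, $[M^L]_T/s_n^2\cip\varpi_0/(4+4r)=\Sigma$. The central limit theorem for continuous martingales gives $S_T/s_n\cil N(0,\Sigma)$. Now $\hat\gamma_n^2$ is the projection of $1+T^{-1}\sum_j\zeta_j(1)$ onto $[1/4,4]$. Assumption \ref{an} follows from Lemma \ref{red}(1) and the delta method.

\medskip
\noindent\textbf{Step 4: the bootstrap.}
For $\delta<r/(1+r)$ the assertion follows from Theorem \ref{pos}. Let $\delta\ge r/(1+r)$, so that $\ell^{1+r}\le KT$. This time take $L=\sqrt\ell$, which also satisfies the conditions for \eqref{qv}. Put $Y_i=M^L_{i\ell}-M^L_{(i-1)\ell}$. By \eqref{ito} and \eqref{est},
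\[
\sum_iE[(U_i+Y_i)^2]\le Kk(\ell^2L^{-2}+L^2)\le KT=o(s_n^2).
\]
By Burkholder's inequality and \eqref{est},
\[
\sum_iE[Y_i^4]\le Kk\ell^2\pi(\psi_L^4)\le KT\ell^{1+r}\le KT^2=o(s_n^4).
\]
In particular, $\max_i|Y_i|=o_p(s_n)$. The difference $\sum_iY_i^2-[M^L]_T$ is a sum of martingale differences, and its second moment is at most $Kk\ell^2\pi(\psi_L^4)=o(s_n^4)$. By \eqref{qv},
\[
\frac1{s_n^2}\sum_iY_i^2=\frac{\sigma_L^2}{\log T}(1+o_p(1))+o_p(1)\cip\frac{\varpi_0}4(1-\delta)=(1+r)(1-\delta)\Sigma.
\]
Thus \eqref{L} holds with $V=\vartheta\Sigma$, and the theorem follows.\qed

\end{document}
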